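# Superlinear Lower Bounds for Approximate Multi-Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of $r$ divisible resources among $n$ agents with smooth, concave, nondecreasing utilities. One oracle call reports every agent's utility and derivatives at a bundle chosen for that agent. For large $r$, $n\ge r$ and $\nu\le r^{-7}$, we show that every randomized algorithm needs $\Omega((r/\log r)^{4/3}\log(1/\nu))$ calls to reach relative error $\nu$. With nested polymatroidal constraints and $n\ge r^{3/2}$, the exponent $4/3$ rises to $3/2$. Both bounds hold without externalities, and even when the queried bundles need not form a feasible allocation. The best earlier bound known to us is $\Omega(r\log(1/\nu))$.

KEYWORDS: Oracle Complexity, Lower Bounds, Resource Allocation, Convex Programming, Pointer Chasing.

## 1 Introduction

The multi-resource allocation problem is

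$$\max\ U(x)=\sum_{i=1}^n U_i(x_i^1,\dots,x_i^r)\quad\text{s.t.}\quad x\ge0,\quad \sum_{i=1}^n x_i^j\le B_j\ \ (j=1,\dots,r),\tag{1}$$

where each $U_i$ is concave and nondecreasing. Friedman [6] solves it to relative error $\nu$ in $\mathcal O((rn)^4\log(rn/\nu))$ operations, using $\mathcal O((rn)^2\log(rn/\nu))$ gradient calls. His bound also covers externalities and partition, nested or tree constraints. His algorithm makes no use of the fact that $U$ is a sum over agents. We ask how many calls this structure can save.

The center of gravity method [10, 12] needs $\mathcal O(rn\log(1/\nu))$ calls for any concave objective. There are three reasons to hope that the sum structure reduces this to about $r\log(1/\nu)$.

- A gradient call questions all agents at once. For one resource, the dependence on $n$ is at most polylogarithmic in related models [5, 9].
- The agents in (1) interact through only $r$ prices, which is the basis of the mechanisms of Friedman and Oren [7]. For Lipschitz utilities, and up to logarithms, a cutting plane method needs only $r$ price announcements. Computing the demands at each announcement from gradients gives about $r^2$ calls in all, and one might expect to reuse most of that work.
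- Dong, Jiang, Lee, Padmanabhan and Ye [4] minimize a sum of $n$ Lipschitz convex functions of $r$ variables each with about $r\log(1/\nu)$ queries per function on average. Their queries are made one after another.

We show that this hope is false. For $\nu\le r^{-7}$, every randomized algorithm needs

$$\Omega\!\left(\frac{r\,m}{\log m}\,\log\frac1\nu\right)$$

calls, where

$$m=\min\{n^{1/3},(r/\log r)^{1/3}\}$$

for problem (1), and

$$m=\min\{n^{1/3},(r/\log r)^{1/2}\}$$

when nested constraints are allowed. In both cases $m$ is assumed to exceed an absolute constant. Thus each digit of accuracy costs polynomially more gradient calls than there are resources. In particular, for problem (1), asking for marginal utilities is polynomially slower than asking for demands.

The closest earlier lower bounds are the $\Omega(r\log(1/\nu))$ bound of Nemirovsky and Yudin [12] for one function of $r$ variables, and the bound of $\Omega(nr\log(1/\nu))$ single-function queries in [4]. A call contains $n$ such queries, so the latter again gives only $\Omega(r\log(1/\nu))$ calls. The chain constructions for parallel and distributed optimization [1, 3, 11, 15] force a number of rounds no larger than the dimension. We also use a chain, but every step along it costs $\Omega(r)$ calls.

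Several ingredients are borrowed. Planting an instance at successively smaller scales goes back to [12]. Hiding a sign vector in a maximum of affine functions, and perturbing the pieces to defeat stronger oracles, follow Braun, Guzmán and Pokutta [2]. Local smoothing is used in [8]. Pointer chasing is a standard source of round lower bounds [13], and the set system formed by low degree polynomials is the one used in [14].

## 2 Oracles

In one *call*, the algorithm names a bundle $x_i\in\mathbb R_+^r$ for each agent. It receives each value $U_i(x_i)$ and all derivatives of $U_i$ at $x_i$. The bundles need not satisfy the constraints.

This oracle is stronger than that of [6], which returns $U(x)$ and $\nabla U(x)$ at a feasible $x$. Our bounds therefore apply to that oracle too. The algorithm knows the constraints, may use randomness, and is charged only for calls.

## 3 $\nu$-Accuracy

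As in [6, 12], the error of a feasible allocation $x$ is

$$\nu(x)=\frac{U_{\max}-U(x)}{U_{\max}-U_{\min}},$$

where the extrema are taken over the feasible region. We call an algorithm *$\nu$-accurate* if, on every instance, it returns a feasible $x$ with $\nu(x)\le\nu$ with probability at least $1/2$. Calls are counted in the worst case. All logarithms are natural.

## 4 Pointer Chasing

Let $\pi_1,\dots,\pi_K$ be independent uniform permutations of a set of size $W$. Starting from a known $a_0$, put $a_k=\pi_k(a_{k-1})$. An *entry* is a pair $(k,a)$, and *opening* it reveals $\pi_k(a)$. In each round a player opens a set of entries, chosen from the earlier answers and private randomness. At the end the player guesses $a_K$.

**Theorem 1** *If the player uses $R$ rounds and opens $M$ entries in all, where $R$ and $M$ may be random, then the guess is correct with probability at most*

$$\frac2W+\frac{\mathbb ER+4\,\mathbb EM/W}{K}.$$

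Proof: Whenever a round would leave at least half of a permutation open, open all of it in that round. This opens at most $2M$ entries in total. Call $(k,a_{k-1})$ the $k$th true entry.

Condition on the history before a round. The permutations remain independent and uniform subject to their open entries. Suppose some true entry is closed. The index $f$ of the first such entry is determined by the history, and $a_f$ is uniform on more than $W/2$ values. The later permutations are independent of $\pi_f$. Hence each $a_k$ with $k\ge f$ takes any given value with probability at most $2/W$.

A round that opens $s$ new entries therefore opens at most $1+2s/W$ true entries in expectation. By Markov's inequality, all $K$ true entries are eventually opened with probability at most $(\mathbb ER+4\,\mathbb EM/W)/K$. If one stays closed, the guess succeeds with conditional probability at most $2/W$. □

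## 5 The Construction

We first build a sum of convex cost functions. Section 6 converts it into an allocation problem. There are three steps.

I. Store the entries of a pointer chasing instance in functions called *workers*. Protect each stored entry by a password of $p$ bits.

II. Connect the workers by publicly known functions called *hubs*, so that any approximate minimizer reveals the end of the chain.

III. Smooth the functions, and show that a call reveals at most two new password bits per worker in expectation.

The difficulty is that a worker can keep its entries separate only if its affine pieces for different entries are far apart. By convexity, this lets an incorrect chain gain a constant at every later step. We therefore store each entry in $q$ workers, in such a way that two entries share at most two. The first incorrect step is then charged by $q$ workers, while each later step gains only $\mathcal O(1)$. This supports $\Omega(q)$ steps, after which we reuse the same workers at a smaller scale.

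Let $q$ be a prime larger than a suitable absolute constant. Let $p\ge q$ and $J\ge1$ be integers, and set

$$D=\lfloor q/400\rfloor,\qquad \delta=1/q,\qquad \rho=q^{-3},\qquad d=\lceil48\log q\rceil.$$

All constants implied by $\mathcal O(\cdot)$ are absolute.

### 5.1 The Workers

A *state* is a polynomial of degree at most two over $\mathbb F_q$. The set $S$ of states has size $W=q^3$. For each *level* $k\le J$ and *stage* $t\le D$, draw an independent uniform permutation $\pi_{k,t}$ of $S$. The true chain is

$$a^*_{1,0}=0,\qquad a^*_{k,t}=\pi_{k,t}(a^*_{k,t-1}),\qquad a^*_{k+1,0}=a^*_{k,D}.$$

It has $K=JD$ steps, and its *end state* is $a^*_{J,D}$.

Stage $t$ has a worker $v=(t,\alpha,\beta)$ for each $\alpha,\beta\in\mathbb F_q$. This worker handles the states

$$S_v=\{a\in S: a(\alpha)=\beta\}.$$

In each stage, a state has $q$ workers, and two distinct states share at most two. For every worker $v$, level $k$ and $a\in S_v$, draw an independent uniform *password* $\theta_{v,k,a}\in\{-1,1\}^p$.

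Fix unit vectors $c_a\in\mathbb R^d$, $a\in S$, with $c_a\cdot c_{a'}\le1/2$ for $a\ne a'$. These exist because a pair of normalized random sign vectors violates the inequality with probability at most $e^{-d/8}\le q^{-6}$. For $a,b\in S$, define a point and an affine function on $\mathbb R\times\mathbb R^d\times\mathbb R^d$ by

$$u_{ab}=(1,c_a,c_b),\qquad g_{ab}(u^0,u^1,u^2)=16\,c_a\cdot u^1-c_b\cdot u^2-(15-2\delta)u^0-\delta.$$

Substitution gives

$$\begin{aligned}
&g_{ab}(0)=-\delta,\qquad g_{ab}(u_{ab})=\delta,\\
&g_{ab}(u_{ab'})-\delta\in[1/2,\,2]&&\text{if } b'\ne b,\\
&g_{ab}(u_{a'b'})-\delta\in[-32,\,-6]&&\text{if } a'\ne a.
\end{aligned}\tag{2}$$

Worker $v$ has variables $z=(w,y)\in\mathbb R^{2d+1}\times\mathbb R^p$. Its cost is a maximum of affine pieces indexed by *labels*. A label $\omega$ makes one of the following choices at each level $k$. The choice determines a point $\xi_k$ and an affine function $\psi_k$.

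1. *Idle.* Put $\xi_k=0$ and $\psi_k=0$.
2. *Active and untagged*, with data $a\in S_v$, $b\in S$, $\eta\in\{-1,1\}^p$. Put $\xi_k=(u_{ab},\eta)$ and $\psi_k(u,y)=g_{ab}(u)$.
3. *Active and tagged*, with data $a,b,\eta$ as above and a tag $(j,\sigma)\in\{1,\dots,p\}\times\{-1,1\}$. Put $\xi_k=(u_{ab},\eta)$ and $\psi_k(u,y)=g_{ab}(u)+\delta/2-3\sigma y_j$.

The *center* and the *piece* of $\omega$ are

$$z_\omega=\sum_{k=1}^J\rho^k\xi_k,\qquad A_\omega(z)=\sum_{k=1}^J\rho^{2k}\,\psi_k\Big(\rho^{-k}\Big(z-\sum_{l<k}\rho^l\xi_l\Big)\Big).$$

The list of labels and pieces is public. The hidden data determine which labels are *present*, by the following test for a worker $v$ of stage $t$.

**Test of a label.** Visit its active levels $k$ in increasing order.

1. At an untagged level, check that $\eta=\theta_{v,k,a}$ and $b=\pi_{k,t}(a)$. If either fails, stop: the label is absent.
2. At a tagged level, read bit $j$ of $\theta_{v,k,a}$ and stop. The label is present exactly when this bit equals $\sigma$.
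3. If the test never stops in this way, the label is present.

The worker's cost is

$$F_v(z)=\max\{A_\omega(z):\omega\text{ is present}\}.$$

Every partial derivative of a piece has absolute value at most $16\sum_k\rho^k\le1$. Thus $F_v$ is convex and 1-Lipschitz in the $\ell_1$ norm.

The *true label* $\omega^*$ of $v$ has no tags. It is active at level $k$ exactly when $a=a^*_{k,t-1}$ belongs to $S_v$, and then its data are $a$, $a^*_{k,t}$ and $\theta_{v,k,a}$. This label is present. Write $z_v^*$ for its center and $A_v^*$ for its piece. Like every untagged piece, $A_v^*$ depends only on $w$.

We need one estimate. If $\omega$ and $\omega'$ agree at all levels below $k$, and primes denote the data of $\omega'$, then

$$A_\omega(z_{\omega'})-A_{\omega'}(z_{\omega'})=\rho^{2k}\big(\psi_k(\xi'_k)-\psi'_k(\xi'_k)+\mathcal O(\rho)\big).\tag{3}$$

To see this, use the norm $\max\{\|w\|_2,\|y\|_\infty\}$. Every $\xi_l$ has norm at most 2. Every $\psi_l$ is 25-Lipschitz and has $|\psi_l(0)|\le1$. The terms below level $k$ cancel. At level $k$, both arguments equal $\xi'_k+\mathcal O(\rho)$. At a level $l>k$, the arguments have norm $\mathcal O(\rho^{k-l})$, so the terms are $\mathcal O(\rho^{k+l})$. Their sum is $\mathcal O(\rho^{2k+1})$.

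**Theorem 2** *Every worker satisfies $F_v\ge A_v^*$, with equality at $z_v^*$.*

Proof: The inequality holds because $\omega^*$ is present. Let $\omega\ne\omega^*$ be present, and let $k$ be the first level where they differ. We bound $\psi_k(\xi_k^*)-\psi_k^*(\xi_k^*)$ using (2).

- If only $\omega$ is active at level $k$, the difference is at most $-\delta+\delta/2$.
- If only $\omega^*$ is active, it is $-\delta$.
- If both are active with different states $a$, it is at most $-6+\delta/2+3$.
- Suppose both are active with the same $a$. The test of $\omega$ reaches level $k$. If this level were untagged, presence would force it to agree with $\omega^*$. Hence it is tagged, and $\sigma$ is the correct password bit. The difference is at most $2+\delta/2-3$.

In every case the difference is at most $-\delta/2$. Since $\rho=\delta^3$, equation (3) gives $A_\omega(z_v^*)<A_v^*(z_v^*)$. □

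### 5.2 The Hubs

A *configuration* is a pair $(\mathbf a,\mathbf b)\in S^J\times S^J$. It proposes an input and an output of one stage at every level. Put $\mathbf a_t^*=(a^*_{1,t},\dots,a^*_{J,t})$. The true configuration of stage $t$ is $(\mathbf a^*_{t-1},\mathbf a^*_t)$. We write $\mathbf b^+=(0,b_1,\dots,b_{J-1})$, so that $(\mathbf a_D^*)^+=\mathbf a_0^*$.

A configuration gives each worker $v$ of the stage an untagged label. It is active with data $a_k,b_k$ when $a_k\in S_v$, and idle otherwise. The choice of the vectors $\eta$ affects neither its piece $A_v^{\mathbf{ab}}$ nor the $w$-part $w_v^{\mathbf{ab}}$ of its center. Define

$$N_t(\mathbf a,\mathbf b)=\sum_{v\text{ in stage }t}A_v^{\mathbf{ab}}(w_v^{\mathbf{ab}}).$$

Let $\chi(a)\in\{0,1\}^{q^2}$ be the indicator vector of the graph of the polynomial $a$, and put

$$X(\mathbf a)=\sum_{k=1}^J\rho^k\chi(a_k),\qquad \hat X(\mathbf a)=\big(X(\mathbf a),\|X(\mathbf a)\|_2^2\big).$$

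There is one hub for each stage. The variables of hub $t$ are an input block in $\mathbb R^{q^2+1}$, the vectors $w_v$ of its workers, and an output block in $\mathbb R^{q^2+1}$. The output block of each hub is the input block of the next, and hub 1 follows hub $D$. A configuration determines the point

$$Q_t(\mathbf a,\mathbf b)=\big(\hat X(\mathbf a),\ (w_v^{\mathbf{ab}})_v,\ \hat X(\mathbf b)\big),$$

except that the last block is $\hat X(\mathbf b^+)$ when $t=D$. The hub's cost is

$$\Phi_t(z)=\min_\mu\big\{\|z-\mathbb E_\mu Q_t\|_1-\mathbb E_\mu N_t\big\},\tag{4}$$

where $\mu$ ranges over probability distributions on configurations. This function is convex and 1-Lipschitz in $\ell_1$, and it does not depend on the hidden data.

Let $\Psi=\sum_vF_v+\sum_t\Phi_t$, a function of all the variables. Let $z^*$ be the point at which every worker is at $z_v^*$ and every hub is at the point of its true configuration. All coordinates of $z^*$ lie in $[-1,1]$.

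**Theorem 3** *We have $\Psi(z^*)\le0$. There is a rule, independent of the hidden data, which recovers the end state from any $z$ with $\Psi(z)<\rho^{2J}/2$.*

Proof: The first statement follows from Theorem 2 by concentrating each $\mu$ on the true configuration.

For the second, put $\Delta_t(\mathbf a)=\|X(\mathbf a)-X(\mathbf a_t^*)\|_2^2$. Distinct states satisfy $2q-4\le\|\chi(a)-\chi(a')\|_2^2\le2q$. If $\mathbf a$ first differs from $\mathbf a_t^*$ at level $k$, the later levels change $\Delta_t(\mathbf a)$ by $\mathcal O(q\rho^{2k+1})$. Therefore

$$(2q-5)\rho^{2k}\le\Delta_t(\mathbf a)\le(2q+1)\rho^{2k}.\tag{5}$$

Set $\lambda_t=1/5-35t/q$, which lies in $[1/10,1/5]$ for $0\le t\le D$. We claim that every configuration of stage $t$ satisfies

$$\sum_vA_v^*(w_v^{\mathbf{ab}})-N_t(\mathbf a,\mathbf b)\ \ge\ \lambda_t\Delta_t(\mathbf b)-\lambda_{t-1}\Delta_{t-1}(\mathbf a).\tag{6}$$

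Both sides vanish for the true configuration. Otherwise, let $k$ be the first level at which $(a_k,b_k)$ is incorrect. Apply (3) to each of the $q^2$ workers, taking the vectors $\eta$ below level $k$ to be the true passwords. The error terms total $\mathcal O(q^2\rho)\rho^{2k}$, which is at most $\rho^{2k}$.

Suppose $a_k$ is correct and $b_k$ is not. By (2), the $q$ workers of $a_k$ each contribute at least $\rho^{2k}/2$ to the main term, and the others contribute zero. The left side of (6) is thus at least $(q/2-1)\rho^{2k}$. By (5), the right side is at most $(2q+1)\rho^{2k}/5$, which is smaller.

Suppose $a_k$ is incorrect. At most two workers are active in both labels at level $k$, and each contributes at least $-32\rho^{2k}$. At most $2q$ are active in exactly one, and each contributes $-\delta\rho^{2k}$. The left side is thus at least $-67\rho^{2k}$. The right side is at most

$$\big(\lambda_t(2q+1)-\lambda_{t-1}(2q-5)\big)\rho^{2k}\le(-70+6/5)\rho^{2k}.$$

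This proves (6).

Now $\Delta_t(\mathbf a)=\hat\Delta_t(\hat X(\mathbf a))$ for the affine function

$$\hat\Delta_t(X,h)=h-2X(\mathbf a_t^*)\cdot X+\|X(\mathbf a_t^*)\|_2^2.$$

On the variables of hub $t$, define

$$L_t=\lambda_{t-1}\hat\Delta_{t-1}(\text{input})+\sum_vA_v^*(w_v)-\lambda_t\hat\Delta_t(\text{output}),$$

with the last term replaced by $-\lambda_0\hat\Delta_0(\text{output})$ when $t=D$. The input and output terms cancel around the cycle, so $\sum_tL_t\le\sum_vF_v$.

Fix $z$, and let $\mu_t$ attain the minimum in (4) for hub $t$. Every linear coefficient of $L_t$ has absolute value at most 1. Hence

$$\Phi_t(z)+L_t(z)\ge\mathbb E_{\mu_t}\big[L_t(Q_t)-N_t\big].$$

For $t<D$, the right side is nonnegative by (6). Summing over $t$, and using (6) also for $t=D$, gives

$$\Psi(z)\ge\mathbb E_{\mu_D}\big[\lambda_D\Delta_D(\mathbf b)-\lambda_0\Delta_0(\mathbf b^+)\big].$$

The bracket is zero when $\mathbf b=\mathbf a_D^*$. If $\mathbf b$ first differs from $\mathbf a_D^*$ at level $k$, then $\mathbf b^+$ agrees with $\mathbf a_0^*$ through level $k$. By (5), the bracket is then at least

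$$\Big(\frac{2q-5}{10}-\frac{(2q+1)\rho^2}{5}\Big)\rho^{2k}\ge\rho^{2J}.$$

Consequently $\Psi(z)<\rho^{2J}/2$ forces $\mu_D(\mathbf b=\mathbf a_D^*)>1/2$. The rule is to compute $\mu_D$ and return the most likely value of $b_J$. □

### 5.3 Smoothing and Simulation

Put $\epsilon=\rho^{2J+2}$. Add to every piece of every worker an independent hidden offset, uniform on $[0,\epsilon]$. Then convolve each worker and hub cost with a fixed $C^\infty$ probability density supported on the $\ell_1$ ball of radius $\zeta\le\epsilon$. We choose $\zeta$ below.

The resulting functions are $C^\infty$, convex and 1-Lipschitz in $\ell_1$. There are at most $q^3$ of them, and each has changed by at most $2\epsilon$. Their sum $\tilde\Psi$ therefore satisfies

$$|\tilde\Psi-\Psi|\le2\rho^{2J+1}.\tag{7}$$

A call to these functions names one point for each and returns the values and all derivatives there.

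**Theorem 4** *There is a $\zeta>0$, depending only on $q,p,J$, such that any algorithm making at most*

$$T=\lfloor p/8\rfloor\,\lfloor JD/20\rfloor$$

*calls to the smoothed functions guesses the end state with probability less than $1/4$.*

Proof: We turn the algorithm into a pointer chasing player. The player draws the passwords and offsets privately. The hubs are public, so only the workers need to be simulated.

*The scan.* To answer a query $z$ to a worker, test its labels in decreasing order of their values at $z$, offsets included. Break ties in a fixed order, and stop at the first present label. Answer from the smoothed maximum of all labels of this worker found present so far.

*The answers are almost always correct.* Suppose every label not yet tested lies more than $4\zeta$ below the maximum at $z$. Such labels cannot attain the maximum within distance $2\zeta$ of $z$. The simulated and actual smoothed functions then agree in a neighborhood of $z$.

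Fix a label $\omega$ and all randomness except its offset. Until $\omega$ is first tested, the simulation coincides with the simulation that always skips $\omega$. The latter does not depend on this offset. Hence $\omega$ can be untested and within $4\zeta$ of the maximum only if its offset belongs to one of $T$ fixed intervals of length $4\zeta$. This has probability at most $4T\zeta/\epsilon$. There are finitely many labels, so we may choose $\zeta$ to make all answers correct with probability at least $0.99$.

*An entry is needed only after a whole password has been read.* Suppose the test of $\omega$ reaches an untagged active level $k$, with state $a$. For each $j\le p$, one of the two tags $(j,\pm1)$ at level $k$ raises the value of the piece at $z$ by at least $\delta\rho^{2k}/2>\epsilon$. This tagged label was therefore tested earlier in the same scan. It agrees with $\omega$ below level $k$, so its test reached level $k$ and read bit $j$ of $\theta_{v,k,a}$.

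Thus all $p$ bits of $\theta_{v,k,a}$ have been read before the test of $\omega$ consults $\pi_{k,t}(a)$. It also follows that new password bits are read only at tagged levels. Each new bit is uniform given the past, and it ends the scan with probability $1/2$. In particular, a scan reads at most two new bits in expectation.

*The player's rounds.* Divide the calls into $H=\lfloor K/20\rfloor$ epochs of $\lfloor p/8\rfloor$ calls. At the start of each epoch, the player uses one round to open every entry that has a password with at least $p/2$ bits read. If a scan needs an entry that is still closed, the player opens it in an extra round.

A worker that causes $s$ extra rounds in an epoch has read more than $sp/2$ new bits during that epoch. At most $p/8$ of these ended a scan. So at most a quarter of the first $\lceil sp/2\rceil$ fair trials succeeded. By Hoeffding's inequality, this has probability at most $e^{-sp/16}$. There are $Dq^2\le W$ workers and $p\ge q$, so

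$$\mathbb ER\le H\Big(1+q^3\sum_{s\ge1}e^{-sp/16}\Big)\le2H.$$

Every opened entry has a password with at least $p/2$ bits read, and different entries have different passwords. Hence

$$\mathbb EM\le\frac{2\,Dq^2\,T}{p/2}\le\frac{WH}{2}.$$

By Theorem 1, the player succeeds with probability at most $2/W+4H/K\le2/W+1/5$. Adding the probability $0.01$ of an incorrect answer leaves less than $1/4$. □

## 6 Multi-Resource Allocation

Problem (1) is the case of the allocation problem in [6] in which utilities do not depend on total usage. The *nested problem* adds the constraints

$$\sum_{i\in A}x_i^j\le\kappa_j(A)\qquad\text{for }A=\{1\},\{1,2\},\dots,\{1,\dots,n\}\text{ and all }j,$$

where each $\kappa_j$ is a known submodular function. After scaling the supplies to 1, this is one of the polymatroidal problems of [6]. It is also a special case of the tree constrained problem.

We now realize $\tilde\Psi$ in both problems. Make each worker and each hub an agent. Order them stage by stage, with each hub after its workers. Every scalar variable other than the coordinates of the vectors $y$ is shared by exactly two agents. Call such a variable a *link*. Its *interval* consists of these two agents and all agents between them.

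**Resources for links.** In problem (1), give every link its own resource. This takes

$$D\big(q^2(2d+1)+q^2+1\big)\le q^3\log q$$

resources.

In the nested problem, one resource may serve several links with disjoint intervals. The links between workers and hubs use the same $q^2(2d+1)$ resources in every stage. The links from hub $t$ to hub $t+1$ use one set of $q^2+1$ resources for odd $t$ and another for even $t$. A third set serves the links from hub $D$ to hub 1. This takes at most $100q^2\log q$ resources.

Suppose resource $j$ serves links $1,\dots,h$, in the order of their intervals. Here $h\le D$, and $h=1$ in problem (1). Its supply is $2h$. In the nested problem, let $\kappa_j(A)$ be twice the number of these intervals that begin at or before the last agent of $A$, with $\kappa_j(\emptyset)=0$. This is a coverage function, so it is submodular.

The two agents of link $l$ each earn $2(h-l+1)$ per unit of the resource. An agent holding the amount $x$ reads the link as $x-1$ if it is the first of the two, and as $1-x$ if it is the second. The readings agree when the two amounts sum to 2.

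**Resources for passwords.** Use $p$ further resources, each with supply $2Dq^2$ and no other restriction. A worker holding $x$ units of the $j$th reads $y_j=x-1$. Every worker, and also hub 1, earns 2 per unit of these resources.

**Utilities.** An agent's utility is its earnings minus its smoothed cost at its own readings. It is $C^\infty$ and concave. It is nondecreasing because the costs have partial derivatives of absolute value at most 1. Any remaining agents have zero utility. Any remaining resources have unit supply and are worthless.

**Theorem 5** *There are absolute constants $c,m_0>0$ with the following property. Put*

$$m=\min\{n^{1/3},(r/\log r)^{1/3}\}\ \text{ for problem (1)},\qquad m=\min\{n^{1/3},(r/\log r)^{1/2}\}\ \text{ for the nested problem}.$$

*If $r\ge2$, $m\ge m_0$ and $0<\nu\le r^{-7}$, then every $\nu$-accurate algorithm for $n$ agents and $r$ resources makes at least*

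$$c\,\frac{r\,m}{\log m}\,\log\frac1\nu$$

*calls on some instance with $C^\infty$, concave, nondecreasing utilities.*

Proof: Choose a prime $q\in[m/20,m/10]$, and set

$$p=\lfloor r/2\rfloor,\qquad J=\Big\lfloor\frac{\log(1/\nu)}{12\log q}\Big\rfloor.$$

The construction uses at most $q^3\le n$ agents. In either problem it uses at most $r/2$ resources for links, and so at most $r$ in all. Since $q\le\sqrt r$, we have $p\ge q$ and $J\ge1$. Also $\rho^{2J}=q^{-6J}\ge\sqrt\nu$.

Every point $z$ with coordinates in $[-1,1]$ is realized by a feasible allocation. Give the two agents of each link the amounts that make both read the prescribed value. Give the workers their required amounts of the password resources, and give the rest of those resources to hub 1. The total earnings are then a constant $U_0$. Taking $z=z^*$, Theorem 3 and (7) give

$$U_{\max}\ge U_0-\tilde\Psi(z^*)\ge U_0-2\rho^{2J+1}.\tag{8}$$

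Conversely, let $x$ be feasible. Define $z(x)$ from the workers' readings of $y$ and the first agent's reading of each link. Consider a resource that serves $h$ links. Let $s_l$ be the total amount held by the two agents of link $l$, and put

$$\tau_l=2l-(s_1+\dots+s_l),\qquad\tau_0=0.$$

Then $\tau_l\ge0$. In problem (1) this follows from the supply constraint. In the nested problem it follows from the constraint that ends with the interval of link $l$.

The earnings from this resource fall short of their share of $U_0$ by $2\sum_l\tau_l$. Disagreement between the readings can lower the costs by at most

$$\sum_l|s_l-2|=\sum_l|\tau_{l-1}-\tau_l|\le2\sum_l\tau_l.$$

The password resources cannot earn more than their share of $U_0$. Hence

$$U(x)\le U_0-\tilde\Psi(z(x)).\tag{9}$$

All marginal utilities lie in $[0,2D+1]$, and the total supply is at most $2Dq^2r$. Thus $U_{\max}-U_{\min}\le q^4r\le r^3$. If $\nu(x)\le\nu$, then (7), (8) and (9) give

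$$\Psi(z(x))\le\nu r^3+4\rho^{2J+1}\le\big(r^{-1/2}+4\rho\big)\rho^{2J}<\rho^{2J}/2.$$

By Theorem 3, such an allocation reveals the end state.

The constraints, earnings and readings are public. A call to the utilities can therefore be answered by one call to the smoothed costs. A $\nu$-accurate algorithm finds the end state with probability at least $1/2$, so by Theorem 4 it must make more than

$$\lfloor p/8\rfloor\lfloor JD/20\rfloor=\Omega\!\left(\frac{r\,m}{\log m}\log\frac1\nu\right)$$

calls on some instance. □

Taking $n\ge r$ in problem (1), and $n\ge r^{3/2}$ in the nested problem, gives the two bounds in the abstract.

## 7 Conclusions

The number of calls in Friedman's algorithm can be reduced, but with many agents it cannot be made nearly linear in the number of resources. For $\nu\le r^{-7}$, and up to logarithms of $r$, the coefficient of $\log(1/\nu)$ is at least $r^{4/3}$ when $n\ge r$. With nested or tree constraints it is at least $r^{3/2}$ when $n\ge r^{3/2}$. Randomness, higher derivatives and infeasible queries do not remove this cost.

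We have not proved a matching upper bound. For problem (1) with polynomially many agents, Lipschitz utilities and inverse polynomial accuracy, the correct exponent of $r$ lies between $4/3$ and the value 2 given by price decomposition. It is also open whether externalities raise the exponent.
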